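# Complete Linkage in General Metric Spaces: The Approximation Exponent for Every Input Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete linkage builds a hierarchy of clusterings of a finite metric space by repeatedly merging the two clusters whose union has the least diameter. Arutyunova, Großwendt, Röglin, Schmidt and Wargalla placed its approximation ratio for the $k$-diameter problem between $\Omega(k)$ and $O(k^2)$, and Dasgupta and Laber lowered the upper bound to $k^{1.30}$. We prove that on $n$ points the ratio is at most $\min\{k,\sqrt{k\log n}\}^{1+o(1)}$. Thus the linear lower bound can only occur on inputs with $2^{k^{1-o(1)}}$ points. More generally, we determine the worst-case ratio as a function of both $n$ and $k$, up to a factor $1+o(1)$ in the exponent. For $n$ polynomial in $k$ it is $k^{o(1)}$, whereas single linkage loses a factor $\Omega(k)$ already on $2k$ points. The worst case over all $k$ is $n^{(1/2+o(1))\log\log\log n/\log\log n}$.

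**Keywords and phrases** Hierarchical Clustering, Complete Linkage, $k$-Diameter, Approximation Ratio

## 1 Introduction

In the *$k$-diameter problem* we split a finite metric space into $k$ clusters and pay the largest distance that occurs inside a cluster. When $k$ is not known in advance, it is common to compute a *hierarchical clustering*, which provides nested solutions for all $k$ at once. A standard heuristic for this is *complete linkage*. It begins with singletons and always performs a merge that creates a cluster of the least possible diameter.

The guarantees known for complete linkage in general metric spaces are functions of $k$ alone. The instances on which it is known to lose a factor linear in $k$ have exponentially many points. We ask how much it can lose on an input of a given size.

**Related work.** Charikar et al. [4] and Dasgupta and Long [6] construct hierarchies that are 8-approximations for every $k$. For complete linkage, Dasgupta and Long prove a lower bound of $\Omega(\log k)$. Arutyunova et al. [2] raise it to $\Omega(k)$, using $(k+1)2^{k-1}$ points, and prove the upper bound $k^2$. The journal version [3] improves the latter to $O(k^{\log_2 3})$. The best published upper bound that we know of is $k^{1.30}$ for $k>4$, due to Dasgupta and Laber [5]. In terms of the number $n$ of points, the instances of [2] give a lower bound of $\Omega(\log n)$.

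Single linkage has ratio $\Theta(k)$ [2, 6], so bounds in terms of $k$ cannot show that complete linkage has an asymptotically better ratio. Dasgupta and Laber separate the two methods by changing the benchmark to the optimal average diameter. Bounds involving $n$ are known for other merge rules: the radius variant of complete linkage has ratio $O(\log n)$ [2], and Laber and Batista [8] prove $O(k^{\log_2 3}\log n)$ for average linkage. In normed spaces of fixed dimension, Ackermann et al. [1] prove a ratio of $O(\log k)$ for complete linkage, which Großwendt and Röglin [7] improve to $O(1)$.

**Our results.** Let $\rho(n,k)$ be the worst-case ratio of complete linkage for $k$-diameter on metric spaces with at most $n$ points. All logarithms are binary. Put
$$N=n-k,\qquad \theta=\theta(n,k)=1-\frac{\log\log k-\log\log\log k}{\log\log n}.$$
Theorems 1 and 7 together show that, as $\min\{k,N\}\to\infty$,
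$$\rho(n,k)=\begin{cases}
N^{(1/2+o(1))\log\log\log N/\log\log N} & \text{if } n\le k^2,\\[2pt]
(k\log n)^{(1+o(1))\,\theta/(1+\theta)} & \text{if } k^2\le n\le 2^k,\\[2pt]
k^{1+o(1)} & \text{if } n\ge 2^k.
\end{cases}$$
The following table evaluates the middle line for constants $c$, $p$ and $\alpha$.

| Number of points | Worst-case ratio |
|---|---|
| $k^c$ with $c\ge2$ | $k^{(1+o(1))\log\log\log k/\log\log k}$ |
| $2^{(\log k)^p}$ with $p>1$ | $k^{(p-1)/(2p-1)+o(1)}$ |
| $2^{k^\alpha}$ with $0<\alpha\le1$ | $k^{(1+\alpha)/2+o(1)}$ |

There are three consequences.

- Since $\theta<1$, we have $\rho(n,k)\le\min\{k,\sqrt{k\log n}\}^{1+o(1)}$. For large $k$ this improves on $k^{1.30}$ for every $n$. It is polynomially smaller than $k$ whenever $\log n\le k^{1-\Omega(1)}$.
- We have $\max_k\rho(n,k)=n^{(1/2+o(1))\log\log\log n/\log\log n}$. This is far above the earlier lower bound $\Omega(\log n)$, so the logarithmic guarantee for the radius has no analogue for the diameter.
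- On inputs of polynomial size, complete linkage has ratio $k^{o(1)}$, while single linkage has ratio $\Omega(k)$. The latter is the usual chaining example: take $2k$ points on a line with strictly increasing gaps in $[1,2]$. Single linkage joins the first $k+1$ points, while pairing neighbors costs at most 2.

Our bounds match to first order in the exponent. They do not determine $\rho(n,k)$ up to a constant factor.

**Techniques.** The instance of [2] keeps exponentially many clusters apart by an additive term of 1 in the distances. To use this effect again at a larger scale, we give every cluster a name of $q\le\log n$ bits and spread the cluster over $q$ of $2q$ sites according to this name. Clusters with different names then contain a pair of distant points. For a parameter $W$, one such stage multiplies the ratio by about $W$, multiplies $k$ by about $qW$, and lengthens the names by $W$ bits. Stacking stages with $W\approx(\log n)^\theta$ gives the lower bound.

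For the upper bound we go backwards through the run. Ackermann et al. [1] describe a cluster by the cells of a fine covering that it meets, and observe that clusters with the same description can be merged cheaply. We refine this idea. We follow a cluster over time and record a point at resolution $\eta$ only if it joined the cluster about $\eta$ time units ago. At a suitable moment this *signature* is short, and it still identifies the cluster.

It follows that all but a few clusters have one of three properties: they were assembled from very many parts, they contain many well-separated points, or they reach a region with far fewer optimal clusters. The first property forces $n$ to be large, and the other two force $k$ to be large.

## 2 Preliminaries

Let $(P,d)$ be a finite metric space. The cost of a partition of $P$ is the largest diameter of its parts, and $\mathrm{opt}_k$ is the least cost of a partition into $k$ parts. Complete linkage computes $\mathscr C_{|P|},\dots,\mathscr C_1$. Here $\mathscr C_{|P|}$ consists of singletons, and $\mathscr C_{j-1}$ arises by merging distinct $A,B\in\mathscr C_j$ that minimize $\operatorname{diam}(A\cup B)$. We call this diameter the cost of the merge. Formally, $\rho(n,k)$ is the supremum of $\operatorname{cost}(\mathscr C_k)/\mathrm{opt}_k$ over all spaces with $k<|P|\le n$ and all ways of breaking ties.

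Merge costs never decrease during a run, so we can regard them as *time*. Following [2, 7], let $\mathscr H_t$ be the clustering after all merges of cost at most $t$. Then $\mathscr H_s$ refines $\mathscr H_t$ for $s\le t$, and
$$\operatorname{diam}(A)\le t\ \text{ for all }A\in\mathscr H_t,\qquad \operatorname{diam}(A\cup B)>t\ \text{ for all distinct }A,B\in\mathscr H_t. \tag{1}$$
The *descendants* of $A\in\mathscr H_t$ at time $s\le t$ are the clusters of $\mathscr H_s$ contained in $A$.

We use the abbreviations
$$\kappa=\log k,\qquad L=\log n,\qquad \lambda=\frac{\kappa}{\log\kappa},\qquad F=\frac{\theta}{1+\theta}\log(kL).$$
For large $k$ and $n>k$, the definition of $\theta$ gives
$$L^{1-\theta}=\lambda\qquad\text{and}\qquad \frac{\log\log\kappa}{\log\kappa}\le\theta<1. \tag{2}$$
In bounds expressed through $N=n-k$, the term $o(1)$ refers to $N\to\infty$, uniformly in $k$. In the other bounds on $\rho$ it refers to $k\to\infty$, uniformly in $n$.

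## 3 Lower Bounds for Complete Linkage

▶ **Theorem 1.** *The following bounds hold, and are attained on instances that are bad for every way of breaking ties.*

1. *If $k^2\le n\le2^k$, then $\rho(n,k)\ge(k\log n)^{(1-o(1))\theta/(1+\theta)}$.*
2. *If $n\ge2^k$, then $\rho(n,k)\ge k^{1-o(1)}$.*
3. *If $n\le k^2$, then $\rho(n,k)\ge N^{(1/2-o(1))\log\log\log N/\log\log N}$.*

The second bound already follows from [2] and is listed for completeness. We describe each instance together with the clusterings that complete linkage should produce on it.

▶ **Definition 2.** *A* tower *of* height *$u\in\mathbb N$ is a finite metric space $X$ of diameter at most $u$ with partitions $\mathscr A_0,\dots,\mathscr A_{u-1}$. The partition $\mathscr A_0$ consists of singletons, each partition refines the next, and for every $t$:*

- *(T1) every part of $\mathscr A_t$ has diameter at most $t$;*
- *(T2) for distinct $A,B\in\mathscr A_t$ there are $x\in A$ and $y\in B$ with $d(x,y)\ge t+1$.*

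*The* roots *of the tower are the parts of $\mathscr A_{u-1}$. Its* width *is the least number of sets of diameter at most 1 that cover $X$.*

▶ **Lemma 3.** *Suppose a tower $X$ of height $u$ has width at most $k$ and more than $k$ roots. Then there is a metric on $X$ for which every run of complete linkage has $\operatorname{cost}(\mathscr C_k)\ge\frac u2\,\mathrm{opt}_k$.*

**Proof.** Let $\iota(x,y)$ be the least $t$ such that $x$ and $y$ share a part of $\mathscr A_t$, and let $\iota(x,y)=u$ if there is no such $t$. This is an ultrametric, so $d+\iota/u$ is a metric. In this metric $\mathrm{opt}_k\le2$.

Suppose that the current clustering is refined by $\mathscr A_{t-1}$ and is a proper refinement of $\mathscr A_t$. Then some merge inside a part of $\mathscr A_t$ is available, and by (T1) it costs at most $t+t/u$. By (T2) for $\mathscr A_{t-1}$, a merge across two parts of $\mathscr A_t$ costs at least $t+(t+1)/u$. Hence every run passes through $\mathscr A_0,\dots,\mathscr A_{u-1}$. At that point more than $k$ clusters remain, and the next merge costs at least $u$. ◀

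### 3.1 The Basic Tower

Let $1\le W\le q$ be integers. The *level* of $b\in\{0,1\}^q$ is $\ell(b)=b_1+\dots+b_W$, and we write $\Delta(b,b')=|\ell(b)-\ell(b')|$. For $0\le s\le W$, an *$s$-block* is the set of all strings with prescribed bits in the positions $s+1,\dots,q$. We need two facts.

- (B1) Strings in the same $s$-block satisfy $\Delta\le s$. If $\Delta=s$, they agree in all positions greater than $\Delta$.
- (B2) Two different $s$-blocks contain strings $b$ and $b'$, respectively, with $\Delta(b,b')\ge s$ and $b_i\ne b_i'$ for some $i>s$.

The first is immediate. For the second, take the block with fewer ones in the positions $s+1,\dots,W$ (either block in case of a tie) and fill its free positions with zeros. Fill the free positions of the other block with ones.

The next lemma is a variant of the construction of Arutyunova et al. [2], with the distances given by a formula.

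▶ **Lemma 4.** *There is a tower with $2^q$ points, $2^{q-W}$ roots, height $W+1$ and width at most $W+1$.*

**Proof.** Let $X=\{0,1\}^q$ and $d(b,b')=\Delta(b,b')+\chi(b,b')$. Here $\chi(b,b')=1$ if the strings differ in a position greater than $\Delta(b,b')$, and $\chi(b,b')=0$ otherwise. Distinct strings have positive distance.

The inequality $d(b,b'')\le d(b,b')+d(b',b'')$ is clear unless $\chi(b,b')=\chi(b',b'')=0$ and $\Delta(b,b'')=\Delta(b,b')+\Delta(b',b'')$. In that case all three strings agree in the positions greater than $\Delta(b,b'')$. So $\chi(b,b'')=0$, and the inequality holds again.

Let $\mathscr A_s$ consist of the $s$-blocks. Then (B1) gives (T1), and (B2) gives (T2). The space has diameter at most $W+1$, and each of the $W+1$ levels has diameter at most 1. ◀

### 3.2 Multiplying the Height

▶ **Lemma 5.** *Let $1\le W\le q$, and let $X$ be a tower with $2^q$ roots, height $u$ and width $K$. Then there is a tower with $q|X|$ points, $2^{q-W}$ roots, height $(W+2)u$ and width at most $2q(W+1)K$.*

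**Proof.** Name the roots of $X$ by the strings in $\{0,1\}^q$, and let $b(x)$ be the name of the root containing $x$. The new point set is $X'=\{1,\dots,q\}\times X$. The *site* of $(i,x)$ is the triple $(\ell(b(x)),\,i,\,b_i(x))$.

Two points $(i,x)$ and $(i,y)$ at the same site get the distance $d(x,y)$. Two points at different sites $(\ell,i,\beta)$ and $(\ell',i',\beta')$ get the distance
$$u\,\bigl(|\ell-\ell'|+1+\chi\bigr),\qquad\text{where }\ \chi=\begin{cases}1&\text{if } i=i'>|\ell-\ell'|\text{ and }\beta\ne\beta',\\0&\text{otherwise.}\end{cases}$$
Every symmetric assignment of the values 1 and 2 to pairs of distinct sites is a metric, and it remains one after adding $|\ell-\ell'|$. Distances within a site are at most $u$, and distances between sites are at least $u$. So $X'$ is a metric space, and its diameter is at most $(W+2)u$. There are at most $2q(W+1)$ sites, and the points at each site form an isometric copy of a subset of $X$. This gives the bound on the width.

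For $t<u$, let $\mathscr A'_t$ consist of the sets $\{i\}\times A$ with $A\in\mathscr A_t$. Each of them lies at a single site, so (T1) is inherited from $X$. Property (T2) is inherited for two parts at the same site. Parts at different sites are at distance at least $u\ge t+1$.

For $0\le s\le W$ and $(s+1)u\le t<(s+2)u$, let $\mathscr A'_t$ consist of the sets $\{(i,x)\in X': b(x)\in B\}$, where $B$ ranges over the $s$-blocks. By (B1), such a set has diameter at most $(s+1)u\le t$. For two different blocks, take $b$, $b'$ and $i$ from (B2), and choose $x,y$ with $b(x)=b$ and $b(y)=b'$. The points $(i,x)$ and $(i,y)$ lie at different sites. Either their levels differ by more than $s$, or they differ by exactly $s$ and $\chi=1$. In both cases their distance is at least $(s+2)u\ge t+1$.

The partitions are nested, and the roots correspond to the $2^{q-W}$ blocks with $s=W$. ◀

▶ **Corollary 6.** *Let $W_1,\dots,W_J$ be positive integers, and put $q_j=\lfloor\log k\rfloor+1+W_1+\dots+W_j$. Suppose that*
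$$2W_J\prod_{j<J}4q_jW_j\le k.$$
*Then there is an instance with $2^{q_J}\prod_{j<J}q_j$ points on which every run of complete linkage has ratio at least $\frac12W_1\cdots W_J$.*

**Proof.** Apply Lemma 4 with $(q_J,W_J)$, and then Lemma 5 with $(q_j,W_j)$ for $j=J-1,\dots,1$. The resulting tower has $2^{\lfloor\log k\rfloor+1}>k$ roots, width at most $k$ and height at least $W_1\cdots W_J$. Now use Lemma 3. ◀

**Proof of Theorem 1.** Part 1 follows from Corollary 6 with the parameters chosen in Appendix A. Part 2 is the case $n=2^k$ of Part 1, since $\rho$ is nondecreasing in $n$.

For Part 3, let $k_0=\lfloor\sqrt N\rfloor\le k$. Part 1 gives an instance for $k_0$ clusters with at most $k_0^2\le N$ points and ratio at least $k_0^{(1-o(1))\log\log\log k_0/\log\log k_0}$. Add $k-k_0$ points at one sufficiently large distance from each other and from all old points. They remain singletons until the old points form a single cluster. So the ratio for $k$ clusters on the new instance is at least the ratio for $k_0$ clusters on the old one. The new instance has at most $n$ points. ◀

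## 4 Upper Bounds for Complete Linkage

▶ **Theorem 7.** *For all $n>k$ we have*

1. $\rho(n,k)\le(k\log n)^{(1+o(1))\theta/(1+\theta)}$,
2. $\rho(n,k)\le k^{1+o(1)}$,
3. $\rho(n,k)\le N^{(1/2+o(1))\log\log\log N/\log\log N}$.

Fix an instance, a run and an optimal $k$-clustering, and scale the metric so that $\mathrm{opt}_k=1$. Let $T=2^\tau$ be the largest power of two that is smaller than $\operatorname{cost}(\mathscr C_k)$. Then $|\mathscr H_T|>k$ and the ratio is at most $2T$. Our task is to bound $\tau$, and throughout this section we may assume that $\tau$ is sufficiently large.

### 4.1 A Time with Many Clusters

We first discard a part of the instance. As long as some optimal cluster meets exactly one remaining cluster of $\mathscr H_T$, delete that cluster of $\mathscr H_T$. Each deletion lowers the number of remaining clusters by one, and the number of optimal clusters that they meet by at least one. So the first number stays larger than the second.

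Let $P'$ be the union of the clusters that remain at the end. From now on, for $t\le T$, the symbol $\mathscr H_t$ refers only to the clusters inside $P'$. The *optimal clusters* are from now on the $k'\le k$ nonempty intersections of the original optimal clusters with $P'$. Property (1) still holds, we have $|\mathscr H_T|>k'\ge1$, and every optimal cluster meets at least two clusters of $\mathscr H_T$.

The following argument is in the spirit of the analysis of the last merges in [7].

▶ **Lemma 8.** *For $2\le t\le T/4$ we have $|\mathscr H_{4t}|\le\frac34|\mathscr H_t|$.*

**Proof.** Join two clusters of $\mathscr H_t$ by an edge if they meet a common optimal cluster. This graph has no isolated vertices, so a minimal edge cover partitions it into stars with at least two vertices each. The union of the clusters in a star has diameter at most $3t+2\le4t$. By (1), at most one cluster of each star is also a cluster of $\mathscr H_{4t}$. So at least half of the clusters of $\mathscr H_t$ take part in a merge by time $4t$, which gives the claim. ◀

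Put
$$m_0=\lceil\tau/\log\tau\rceil\qquad\text{and}\qquad t_0=T/64^{m_0}=T^{1-o(1)}.$$
Since $(4/3)^3\ge2$, applying Lemma 8 a total of $3m_0$ times gives
$$|\mathscr H_{t_0}|\ge k'2^{m_0}. \tag{3}$$

### 4.2 Regular and Irregular Clusters

A *node* is a pair $(A,t)$ with $t\in\{1,2,4,\dots,T\}$ and $A\in\mathscr H_t$. Its *volume* $v(A,t)$ is the number of optimal clusters that contain a point within distance $2t$ of some point of $A$. The volume lies between 1 and $k'$, and it does not increase when we pass to a descendant.

The next definition depends on an integer $m\ge m_0$ and a power of two $W$ with $2\le W\le m^2$. We set
$$h=\frac{m}{(\log m)^4}\qquad\text{and}\qquad\Lambda=m^{\log m}.$$

▶ **Definition 9.** *A node $(A,t)$ is* late *if $t\ge512W$, and* early *otherwise. A late node is* regular *if at least one of the following holds.*

- *(a) $A$ has at least $2^W$ descendants at time $t/2$.*
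- *(b) For some $g\in\{1,2,4,\dots,2W\}$, the cluster $A$ contains at least $hg$ points with pairwise distances greater than $t/(16g)$.*
- *(c) Some descendant $A'$ of $A$ at time $t_*=t/(512W)$ has $v(A',t_*)\le v(A,t)/\Lambda$.*

*An early node is* regular *if $v(A,t)>\min\{m,t\}/4$. All other nodes are* irregular*.*

We use property (b) in the following form.

▶ **Lemma 10.** *Suppose a late node $(A,t)$ satisfies (b) with the value $g$, and let $t'=t/(128g)$. Then $A$ has at least $hg$ descendants at time $t'$ whose volumes sum to at most $v(A,t)$.*

**Proof.** The points from (b) are more than $8t'$ apart, so they lie in different descendants at time $t'$. If an optimal cluster were counted in the volumes of two of these descendants, the two corresponding points would be within distance $6t'+1<8t'$ of each other. ◀

The main step of the analysis is to show that irregular nodes are rare.

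▶ **Lemma 11.** *For each time $t$, at most $k'\,2^{O(m/\log m)}$ late nodes $(A,t)$ are irregular. The implied constant is absolute.*

**Proof.** Fix an optimal cluster $O$. Let $\mathscr G$ be the set of clusters $A\in\mathscr H_t$ that meet $O$ and for which $(A,t)$ is late and irregular. Let $U$ be their union. It suffices to show that $|\mathscr G|\le2^{O(m/\log m)}$. Put $\delta=t/(8W)$, so that $t_*=\delta/64\ge1$.

*Step 1: Cells.* Let $\mathscr N$ be the set of optimal clusters that contain a point within distance $3t_*$ of $U$. By going through $O$, we see that such a point is within distance $3t_*+t+1\le2t$ of every $A\in\mathscr G$. Thus $v(A,t)\ge|\mathscr N|$ for all $A\in\mathscr G$.

Let $z\in A\in\mathscr G$, and let $A'\in\mathscr H_{t_*}$ contain $z$. Since (c) fails, $v(A',t_*)>|\mathscr N|/\Lambda$. So the ball of radius $3t_*$ around $z$ meets more than $|\mathscr N|/\Lambda$ members of $\mathscr N$. No optimal cluster meets two such balls whose centers are more than $8t_*$ apart. Therefore a maximal subset of $U$ with pairwise distances greater than $8t_*$ has at most $\Lambda$ points. Assigning each point of $U$ to a nearest one of them partitions $U$ into at most $\Lambda$ *cells*, each of diameter at most $16t_*=\delta/4$.

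*Step 2: Chains.* Call the multiples of $\delta$ in $[t/2,t]$ *grid times*. For $A\in\mathscr G$ we define clusters $A(s)\in\mathscr H_s$ for all grid times $s$. Set $A(t)=A$. Among the descendants of $A(s)$ at time $s-\delta$, let $A(s-\delta)$ be one with the fewest descendants at time $t/2$.

Whenever $A(s-\delta)\ne A(s)$, the number of descendants at time $t/2$ is at least halved. Since (a) fails, this happens fewer than $W$ times. There are $2W$ grid times $s$ in $(3t/4,t]$. So more than $W$ of them are *quiet*, meaning that $A(s-\delta)=A(s)$.

*Step 3: Nets.* Let $I=\log(2W)$ and $\eta_i=2^i\delta$ for $0\le i\le I$, so that $\eta_I=t/4$. Order the points of $A$ in such a way that every $A(s)$ is an initial segment. For each $i$, scan the points in this order, and add a point to $Y_i$ if it is more than $\eta_i/4$ away from all points already in $Y_i$. Then for every grid time $s$,
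$$\text{every point of $A(s)$ is within distance $\eta_i/4$ of }Y_i\cap A(s). \tag{4}$$
We have $\eta_i/4=t/(16g)$ for $g=2^{I-i}$. Since (b) fails, $|Y_i|<h2^{I-i}$.

*Step 4: Signatures.* For a grid time $s\in(3t/4,t]$, write $A_i=A(s-\eta_i)$ for $0\le i\le I$, and $A_{I+1}=\emptyset$. We say that the pair $(i,y)$ is *listed at $s$* if $y\in Y_i\cap(A_i\setminus A_{i+1})$.

A pair $(i,y)$ is listed at no more than $2^i$ times $s$. For $i=I$ this holds because there are only $2^I$ times under consideration. For $i<I$, let $e$ be the first grid time with $y\in A(e)$. The pair can then be listed only if $e+\eta_i\le s<e+2\eta_i$.

The total number of listings is therefore at most $\sum_i2^i|Y_i|\le2Wh(I+1)$. So there is a quiet time $s$ at which at most $2h(I+1)$ pairs are listed, and we fix one. The *signature* of $A$ consists of this time $s$ and the set
$$\{(i,\text{cell of }y):(i,y)\text{ is listed at }s\}.$$
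Since $I=O(\log m)$ and $\log\Lambda=(\log m)^2$, the number of possible signatures is at most
$$2W\bigl(1+(I+1)\Lambda\bigr)^{2h(I+1)}=2^{O(m/\log m)}.$$

*Step 5: The signature determines the cluster.* Suppose that distinct $A,B\in\mathscr G$ have the same signature, with time $s$. Define $B_i$ in the same way as $A_i$. We show by downward induction on $i=I,\dots,0$ that
$$d(a,b)\le s-\eta_i/2\qquad\text{for all }a\in A_i,\ b\in B_i. \tag{5}$$
By (4), there are $a'\in A_i$ and $b'\in B_i$, taken from the $i$-th nets of $A$ and $B$, with $d(a,a')\le\eta_i/4$ and $d(b,b')\le\eta_i/4$.

If $a'\notin A_{i+1}$, then $(i,a')$ is listed for $A$. As the signatures agree, $B_i$ contains a point in the cell of $a'$. By (1), $B_i$ has diameter at most $s-\eta_i$. Hence
$$d(a,b)\le\eta_i/4+\delta/4+(s-\eta_i)\le s-\eta_i/2.$$
The case $b'\notin B_{i+1}$ is symmetric. In the remaining case we have $i<I$, $a'\in A_{i+1}$ and $b'\in B_{i+1}$. The induction hypothesis then gives
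$$d(a,b)\le\eta_i/2+(s-\eta_{i+1}/2)=s-\eta_i/2.$$
This proves (5).

Since $s$ is quiet for both clusters, $A_0=A(s)$ and $B_0=B(s)$. These are distinct clusters of $\mathscr H_s$, and by (5) their union has diameter at most $s$. This contradicts (1). ◀

▶ **Lemma 12.** *For each time $t$, at most $k'm2^{m/4}$ early nodes $(A,t)$ are irregular.*

**Proof.** Let $x=\lfloor\min\{m,t\}/4\rfloor$. Fix an optimal cluster $O$, and let $\mathscr G$ be the set of clusters $A\in\mathscr H_t$ that meet $O$ and have $v(A,t)\le x$. We may assume that $\mathscr G\neq\emptyset$. All points of all members of $\mathscr G$ are within distance $t+1\le2t$ of any one member. So together the members meet at most $x$ optimal clusters.

For $A\in\mathscr G$, fix a point of $A$ and let $A(s)\in\mathscr H_s$ be the cluster containing it. For $s=t,t-2,\dots,t-2x$, consider the set of optimal clusters met by $A(s)$. These $x+1$ sets are nested, and their sizes lie between 1 and $x$. So for one of $x$ possible values of $s$, the clusters $A(s)$ and $A(s-2)$ meet the same set $S$ of optimal clusters.

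The union of the members of $S$ has diameter at most $1+(s-2)+1=s$. By (1) it contains only one cluster of $\mathscr H_s$, namely $A(s)$. Thus $(s,S)$ determines $A$, and $|\mathscr G|\le x2^x\le m2^{m/4}$. ◀

Nodes occur at only $\tau+1\le m^2$ different times. Since $m\ge m_0$ is large, the two lemmas give the following bound.

▶ **Corollary 13.** *For every admissible pair $(m,W)$, at most $k'2^{m/2}$ nodes are irregular.*

### 4.3 An Upper Bound in Terms of $k$ and $n$

We now descend from $\mathscr H_{t_0}$ with many nodes at once. Properties (b) and (c) let us reduce the volume of a node. Property (a) increases the number of nodes, and this allows us to continue with a larger value of $m$.

Fix $\varepsilon\in(0,1/4]$. Let $\gamma\in(0,3/2]$ be a parameter for which $\gamma\log\tau$ is sufficiently large in terms of $\varepsilon$, and put
$$D=(1-\varepsilon)(1+1/\gamma)\ge1.$$
Starting from $m_0$, let $W_r$ be the power of two in $[m_r^\gamma,2m_r^\gamma)$, and let
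$$m_{r+1}=m_r+W_r-1\ \ge\ m_r+m_r^\gamma/2.$$
Then $2\le W_r\le m_r^2$, so every pair $(m_r,W_r)$ is admissible.

▶ **Proposition 14.** *There are $r\ge0$ and $t\in[1,t_0/2^r]$ such that $m_r\le L$, $t<2^{10}m_r^\gamma$, $W_j\le T$ for all $j<r$, and*
$$4k\ \ge\ \min\{m_r,t\}\left(\frac{t_0}{2^rt}\right)^{D}. \tag{6}$$

**Proof.** We first check two inequalities for $(m,W)=(m_r,W_r)$. We have
$$D\log(512W)\le(1-\varepsilon)(1+\gamma)\Bigl(1+\frac{10}{\gamma\log m}\Bigr)\log m$$
and $\log(hW)\ge(1+\gamma)\log m-4\log\log m$. Since $\gamma\log m\ge\frac12\gamma\log\tau$ is large, it follows that $(512W)^D\le hW$. Using $D\ge1$ and $hW\le m^3\le\Lambda$, we obtain
$$(128g)^D\le hg\quad\text{for }1\le g\le2W,\qquad\text{and}\qquad(512W)^D\le\Lambda. \tag{7}$$

The descent proceeds in rounds. Round $r$ starts with at least $k'2^{m_r}$ nodes whose clusters are pairwise disjoint and which all satisfy
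$$t\le t_0/2^r\qquad\text{and}\qquad v(A,t)\le k\,(2^rt/t_0)^D. \tag{8}$$
Disjointness implies $m_r\le L$. By (3), round 0 can start with the nodes at time $t_0$.

In round $r$ we use Definition 9 with $(m_r,W_r)$. As long as one of our nodes is late and satisfies (b) or (c), we replace it by a single descendant. For (b) we take a descendant of least volume among those of Lemma 10. This divides the time by $128g$ and the volume by at least $hg$. For (c) we take $(A',t_*)$. This divides the time by $512W_r$ and the volume by at least $\Lambda$. By (7), both replacements preserve (8). They also preserve disjointness.

When no replacement is possible, at most half of our nodes are irregular by Corollary 13. If one of the nodes is early and regular, we stop. Otherwise at least half of them are late and satisfy (a). We start round $r+1$ with all descendants of these nodes at half their respective times. There are at least $k'2^{m_r-1+W_r}=k'2^{m_{r+1}}$ of them, and they satisfy (8) for $r+1$. Because a late node exists in this case, we also have $W_r\le T$.

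Since $m_r$ increases and cannot exceed $L$, we eventually stop at an early regular node $(A,t)$. It satisfies $t<512W_r<2^{10}m_r^\gamma$ and $v(A,t)>\min\{m_r,t\}/4$. Together with (8), this gives (6). ◀

For the two choices of $\gamma$ that we need, the factor $2^r$ is negligible. The calculation is in Appendix B.

▶ **Lemma 15.** *Suppose that either (i) $1+\varepsilon/2\le\gamma\le3/2$ and $\tau\to\infty$, or (ii) $\gamma=(1+2\varepsilon)\theta$, $\tau\ge F$ and $k\to\infty$. Then $\gamma\log\tau\to\infty$, and the number $r$ in Proposition 14 is $o(\tau)$.*

**Proof of Theorem 7, Parts 1 and 2.** For Part 1 we have to show that $\tau\le(1+o(1))F$. We may assume that $\tau\ge F$. Apply Proposition 14 with $\gamma=(1+2\varepsilon)\theta$, and write $m=m_r$. From $t<2^{10}m^\gamma$ and $\gamma\le1+2\varepsilon$ we get
$$t^{1/\gamma}\le2^{10/\gamma}m\qquad\text{and}\qquad t\le2^{10}m^{2\varepsilon}\min\{m,t\}.$$
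Since $D\le1+1/\gamma\le2D$ and $m\le L$, multiplying these inequalities gives $t^D\le2^{20D}L^{1+2\varepsilon}\min\{m,t\}$. Now (6) and Lemma 15 yield
$$4kL^{1+2\varepsilon}\ge\bigl(t_0/2^{r+20}\bigr)^D=T^{(1-o(1))D}.$$
Moreover $D\ge\frac{1-\varepsilon}{1+2\varepsilon}\cdot\frac{1+\theta}{\theta}$. Taking logarithms gives $\tau\le(1+O(\varepsilon)+o(1))F$. As $\varepsilon$ was arbitrary, Part 1 follows.

For Part 2 we may assume that $\tau\ge\kappa$, and we take $\gamma=1+\varepsilon$. Then $\min\{m_r,t\}\ge(t/2^{10})^{1/\gamma}$. We also have $D\ge1/\gamma$ and $t_0/(2^rt)\ge1$. So (6) and Lemma 15 give
$$4k\ge\bigl(t_0/2^{r+10}\bigr)^{1/\gamma}=T^{(1-o(1))/(1+\varepsilon)}.$$
Again $\varepsilon$ was arbitrary. ◀

### 4.4 An Upper Bound Independent of $k$

Property (b) forces both the volume and the cardinality of a cluster to be large. Using both facts at once leads to the constant $1/2$ in the exponent.

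In this subsection let $m=m_0$, and let $W$ be the power of two in $[\log m,2\log m)$. Define $E$ by $(512W)^E=h$. Then $2E\le W$ and
$$E=(1+o(1))\frac{\log\tau}{\log\log\tau}.$$
We call a node $(A,t)$ *clean* if all nodes $(A',t')$ with $A'\subseteq A$ and $t'\le t$ are regular.

▶ **Lemma 16.** *Every clean node satisfies $|A|\cdot v(A,t)\ge\bigl(t/(512W)\bigr)^{2E}$.*

**Proof.** Denote the right-hand side by $f(t)$. For early nodes we have $f(t)<1$, so the claim holds. For late nodes we use induction on $t$.

In case (a), each of the at least $2^W$ descendants has at least $f(t/2)/v(A,t)$ points. Hence $|A|\,v(A,t)\ge2^Wf(t/2)\ge f(t)$.

In case (b), let $A_1,\dots,A_p$ with $p\ge h$ be the descendants from Lemma 10. Their time is $t'\ge t/(512W)$. By the Cauchy–Schwarz inequality,
$$|A|\,v(A,t)\ge\Bigl(\sum_{j=1}^p\sqrt{|A_j|\,v(A_j,t')}\Bigr)^2\ge h^2f(t')\ge f(t).$$

In case (c), we have $|A|\,v(A,t)\ge\Lambda\,|A'|\,v(A',t_*)\ge h^2f(t_*)=f(t)$. ◀

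**Proof of Theorem 7, Part 3.** An irregular node prevents at most one node at time $t_0$ from being clean. By (3) and Corollary 13, at least $k'(2^m-2^{m/2})\ge k'$ nodes at time $t_0$ are clean. Each has volume at most $k'$, so summing Lemma 16 over them gives
$$|P'|\ge\bigl(t_0/(512W)\bigr)^{2E}=T^{(2-o(1))E}.$$
Up to time $T$, the run performs $|P'|-|\mathscr H_T|$ merges inside $P'$. By Lemma 8 these are at least $|P'|/4$ merges. All of them take place before $\mathscr C_k$ is reached, so $N\ge|P'|/4$. Therefore
$$\log N\ge(2-o(1))\frac{\tau\log\tau}{\log\log\tau}.$$
The function $\tau\log\tau/\log\log\tau$ is increasing for large $\tau$, and inverting it gives
$$\tau\le\Bigl(\frac12+o(1)\Bigr)\frac{\log N\,\log\log\log N}{\log\log N}.\qquad◀$$

## References

1. M. R. Ackermann, J. Blömer, D. Kuntze, and C. Sohler. Analysis of agglomerative clustering. *Algorithmica*, 69(1):184–215, 2014.
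2. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt, and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. In *APPROX/RANDOM 2021*, LIPIcs 207, pages 18:1–18:22, 2021.
3. A. Arutyunova, A. Großwendt, H. Röglin, M. Schmidt, and J. Wargalla. Upper and lower bounds for complete linkage in general metric spaces. *Machine Learning*, 2024. Journal version of [2].
4. M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. *SIAM J. Comput.*, 33(6):1417–1440, 2004.
5. S. Dasgupta and E. S. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomerative clustering. In *ICML*, 2024. arXiv:2405.00937.
6. S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70(4):555–569, 2005.
7. A. Großwendt and H. Röglin. Improved analysis of complete-linkage clustering. *Algorithmica*, 78(4):1131–1150, 2017.
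8. E. S. Laber and M. Batista. On the cohesion and separability of average-link for hierarchical agglomerative clustering. arXiv:2411.05097, 2024.

## A Parameters for the Lower Bound

We prove Part 1 of Theorem 1. Let $k$ be large and $2\kappa\le L\le k$. We need parameters for Corollary 6 that give at most $n$ points and satisfy $\log(W_1\cdots W_J)\ge(1-o(1))F$. The factor $\frac12$ in the corollary is negligible, because $F\to\infty$ by (2).

**Case 1: $\log L\le\sqrt\kappa$.** Fix $\varepsilon\in(0,1)$. Let $w=L^\theta=L/\lambda\ge2\log\kappa$, and choose
$$J=\left\lfloor\frac{(1-\varepsilon)\kappa}{\log(wL)}\right\rfloor,\qquad W_1=\dots=W_J=W=\left\lfloor\frac{w}{\log w}\right\rfloor.$$
Both $w$ and $J$ tend to infinity. Since $\log(wL)\ge\log\kappa$, we have $J\le\lambda$, and so $JW\le L/\log w=o(L)$. Hence $q_J=\kappa+o(L)\le L$.

The logarithm of the number of points is at most
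$$q_J+J\log L\le(2-\varepsilon)\kappa+o(L)\le L.$$
The left-hand side of the condition in Corollary 6 is at most $(4LW)^J\le(wL)^J\le k$. Finally, as $\log L=o(\kappa)$,
$$J\log W=(1-\varepsilon-o(1))\,\kappa\,\frac{\log w}{\log(wL)}=(1-\varepsilon-o(1))F.$$
Since $\varepsilon$ was arbitrary, this proves the claim.

**Case 2: $\log L>\sqrt\kappa$.** Let $J$ be the largest integer with $L^{2J-3}\le k$. Then $2\le J\le\sqrt\kappa$, and $y=(k/L^{2J-3})^{1/2}$ lies in $[1,L)$. Choose
$$W_2=\dots=W_J=W=\lfloor L/\kappa^2\rfloor,\qquad W_1=\min\{W,\lfloor y\rfloor\}.$$
We have $q_J+J\log L=o(L)$. Thus all $q_j$ are at most $L$, and the number of points is at most $n$. Since $q_1\le3\kappa W_1$, the left-hand side of the condition in Corollary 6 is at most
$$2W\cdot12\kappa W_1^2\cdot(4LW)^{J-2}\le y^2L^{2J-3}=k.$$
Finally, $W\ge L/(2\kappa^2)$ and $W_1\ge y/(2\kappa^2)$, so
$$W_1\cdots W_J\ge\frac{yL^{J-1}}{(2\kappa^2)^J}=\frac{\sqrt{kL}}{(2\kappa^2)^J}=(kL)^{1/2-o(1)}.$$
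This suffices because $F\le\frac12\log(kL)$. ◀

## B The Number of Rounds

**Proof of Lemma 15.** Implied constants may depend on $\varepsilon$.

In case (i) it is clear that $\gamma\log\tau\to\infty$. For large $\tau$ we have $m_{j+1}\ge m_j^{1+\varepsilon/2}/2\ge m_j^{1+\varepsilon/4}$. If $r\ge1$, then $m_{r-1}\le W_{r-1}\le T$. Hence $r=O(\log\tau)$.

In case (ii), (2) gives $\theta\log\kappa\ge\log\log\kappa\to\infty$. For large $k$ this implies
$$\tau\ge F\ge\frac{\theta\kappa}{2}=\frac{\lambda\,\theta\log\kappa}{2}\ge\lambda. \tag{9}$$
In particular $\gamma\log\tau\to\infty$ and $m_0\ge\lambda/\log\kappa\ge\sqrt\kappa$. If $\theta\ge1-\varepsilon$, then $\gamma\ge(1+2\varepsilon)(1-\varepsilon)\ge1+\varepsilon/2$, and case (i) applies.

So let $\theta<1-\varepsilon$. By (2), $\log L=(\log\lambda)/(1-\theta)\le(\log\kappa)/\varepsilon$. Therefore
$$\log(L/m_0)\le\log(L/\lambda)+\log\log\kappa=\theta\log L+\log\log\kappa=O(\theta\log\kappa).$$
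Put $Z=m_0^{2\varepsilon\theta}\ge\kappa^{\varepsilon\theta}$, which tends to infinity. For $j\le r$ we have $m_0\le m_j\le L$, and thus
$$m_j^\gamma\ge Zm_j^\theta\ge\frac{Zm_j}{L^{1-\theta}}=\frac{Zm_j}{\lambda}.$$
So $m_j$ at least doubles in any $\lceil2\lambda/Z\rceil$ consecutive rounds. Together with (9), this gives
$$r\le\lceil2\lambda/Z\rceil\bigl(1+\log(L/m_0)\bigr)=o(\lambda\,\theta\log\kappa)=o(\tau).\qquad◀$$
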